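# Sampling according to an indefinite normal density in the positive orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The function $e^{-x^TAx}$ is integrable over the positive orthant of $\mathbf R^n$ whenever the form $x^TAx$ is positive on the nonzero points of the orthant. Such a matrix $A$ may have many negative eigenvalues, and then the function is far from log-concave. We ask how the cost of sampling and integrating it depends on the numbers $p$ and $q$ of positive and negative eigenvalues.

Our main result is that few *positive* eigenvalues make the problem tractable, however many negative ones there are. We give a randomized algorithm that samples and integrates with error $\varepsilon$ in time
$$n^{O(p^2\log n)}(\log\Lambda)^{O(p)}\varepsilon^{-O(1)},$$
where $\Lambda$ is a condition number for the orthant. The time is polynomial in $n$, $\log\Lambda$ and $1/\varepsilon$ if $p=1$ or $q\le1$. In contrast, approximating the integral is NP-hard with two negative eigenvalues, when $\Lambda$ may be exponentially large.

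## 1 Introduction

Kannan and Li [12] showed how to sample from and integrate $F(x)=e^{-x^TAx}$ over $\mathbf R^n_+$ when $A$ is positive definite. The problem itself only involves the values of the form on the orthant. It makes sense for every symmetric $A$ that is *strictly copositive*, meaning that $x^TAx>0$ for all nonzero $x\ge0$. For which indefinite $A$ can it still be solved?

The question has a geometric meaning. Put
$$Z=\int_{\mathbf R^n_+}F,$$
and let $\mu$ be the distribution on the orthant with density $F/Z$. If $A$ is nonsingular, $Z$ is $\frac12\Gamma(n/2)|\det A|^{-1/2}$ times the volume of the simplex that the orthant cuts from the quadric $x^TAx=1$. Let $A$ have $p$ positive and $q$ negative eigenvalues. The simplex is spherical for $q=0$, de Sitter for $q=1$, hyperbolic for $p=1$, and anti-de Sitter for $p=2$.

We assume throughout that $n\ge2$, that $A$ has been scaled, and that $\Lambda\ge16$ is given, so that
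$$x^TAx\ge|x|^2\ \text{ for all }x\ge0,\qquad \|A\|\le\Lambda .$$
If $A$ is an integer matrix of binary length $N$, the minimum of the form on the standard simplex is a rational of size $N^{O(1)}$ [21]. We may then take $\log\Lambda=N^{O(1)}$.

To *solve the orthant problem* with error $\varepsilon\in(0,1/2)$ is to estimate $Z$ within relative error $\varepsilon$ with probability at least $3/4$, and to draw a point whose law is within total variation distance $\varepsilon$ of $\mu$. Running times count operations on real numbers. We treat eigenvectors and solutions of explicit convex programs as computable in polynomial time, and we do not track rounding errors.

**Theorem 1.1** *There are randomized algorithms that solve the orthant problem*

*(a) in time $n^{O(p^2\log n)}(\log\Lambda)^{O(p)}\varepsilon^{-O(1)}$, for every $q$;*

*(b) in time polynomial in $n$, $\log\Lambda$ and $1/\varepsilon$, if $p=1$ or $q\le1$.*

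**Theorem 1.2** *Consider approximating $Z$ within a factor of 2 for a strictly copositive integer matrix of length $N$.*

*(a) This is NP-hard even when $q\le2$.*

*(b) Under the randomized Exponential Time Hypothesis (ETH), it cannot be done in time $\phi(p)N^{o(p)}$ for any computable $\phi$.*

**Corollary 1.3** *Consider the same task for matrices with at most $p(N)$ positive and at most $q(N)$ negative eigenvalues. It can be done in quasi-polynomial time if $q(N)\le1$ or $p(N)=(\log N)^{O(1)}$. Under the randomized ETH it cannot if $q(N)\ge2$ and $p(N)=(\log N)^{\omega(1)}$.*

The successors of [12], such as [8] and [16], give fast algorithms for log-concave functions, which here means $q=0$. Beyond log-concavity, Barvinok [2] treats integrands with weak interactions. The closest work is that of Koehler, Lee and Risteski [14], who sample Ising models with a few outlying eigenvalues by placing a grid on the corresponding eigenspace. A grid on the negative eigenspace of $A$ solves our problem in time $(n\Lambda)^{O(q)}$ for fixed $\varepsilon$. This is of no use when $q$ is close to $n$, and we know of no earlier subexponential algorithm even for $p=2$.

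Inertia has been studied for the associated optimization problems. Quadratic programming is NP-hard with one negative eigenvalue [18], [19]. Jargalsaikhan [11] showed that an indefinite copositive matrix with $p=1$ is entrywise nonnegative, and that strict copositivity for $q=1$ can be tested by two convex programs. Testing it for $q=2$ is co-NP-complete [22]. Theorem 1.2(a) concerns matrices *known* to be strictly copositive, and its proof uses a construction of Matsui [18]. The case $p=1$ of Theorem 1.1 is easy: it combines the observation of [11] with the logarithmic substitution of geometric programming (compare [15]). That substitution does not give a log-concave function once $A$ has a negative entry.

The main work is Theorem 1.1(a). We cover most of $\mu$ by convex *cells*, on each of which $F$ is within a factor $e^\rho$ of a log-concave function. We then repeatedly halve $\rho$. Covers by tilted product measures are familiar for functions assumed to have low complexity [5], [9]. Here no such assumption is made, and the negative part of $A$ may have rank $n-p$ and exponentially large norm. We show that low complexity holds automatically on every cell that carries appreciable mass.

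We will use the following tail bound. By scaling, $\int_{\mathbf R^n_+} e^{-x^TAx/2}=2^{n/2}Z$, so
$$\mu(x^TAx>T)\le2^{n/2}e^{-T/2}.\tag{1}$$
This is at most $\varepsilon/10$ for $T=T_0:=n+2\log(10/\varepsilon)$.

## 2 Cells and Their Refinement

**Definition.** Let $V$ be a matrix such that $A+V^TV$ is positive semidefinite. The *cell* $(V,g,\rho)$ is the set
$$K=\{x\ge0:\ |Vx-g|^2\le\rho\},$$
and $\rho$ is its *defect*.

The function $Q(x)=x^TAx+|Vx-g|^2$ is convex, and
$$e^{-Q}\le F\ \text{ everywhere},\qquad F\le e^{\rho}e^{-Q}\ \text{ on }K.\tag{2}$$
Section 5 turns a cover by few cells of small defect into an algorithm. The central theorem of the paper produces such covers.

**Theorem 2.1** *There is an absolute constant $C_0$ with the following property. Suppose $A=L^TL-V^TV$, where $L$ has $p$ rows, and let $K$ be a cell $(V,g,\rho)$ with $\rho\ge C_0\,p\log n$. One can compute $n^{O(p^2)}$ cells $(V,g',\rho/2)$, with $|g'-g|\le3\sqrt\rho$, that cover all of $K$ except a set of $\mu$-measure at most $e^{-\rho}$.*

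*The time is polynomial in $n^{p^2}$, $\rho$ and $\log(2+\|L\|+\|V\|+|g|)$.*

**Idea of Proof.** The form has only $p$ convex directions. So most coordinates can be increased a great deal, with small adjustments of the others, while $Lx$ hardly changes. If such a move changed $Vx$ by much, it would lead to a region of far larger mass, and $K$ would be negligible. This forces most columns of $V$ to lie close to a subspace of dimension $O(p\log n)$. The remaining coordinates are handled by Carathéodory's theorem and sampling.

In this section, $\mathbf E$ and $\mathrm{Prob}$ refer to a vector $x$ of independent exponential variables of mean 1, and $\mathbf 1$ is the all-ones vector. We need two published facts.

**(F1)** [17, Theorem 5.14] An isotropic log-concave density on $\mathbf R^d$ is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin.

**(F2)** [3] There is an absolute constant $c_1$ such that, if $f$ is Lipschitz with $|\nabla f|\le\alpha$ and $|\partial_if|\le\alpha'$ for all $i$, then
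$$\mathrm{Prob}\big(f>\mathbf Ef+c_1(\alpha\sqrt s+\alpha's)\big)\le e^{-s}\qquad(s>0).$$

For $f(x)=|U(x-\mathbf 1)|$, where $U$ is a matrix, (F2) applies with $\alpha=\|U\|$ and $\alpha'$ the largest column norm of $U$. Also $\mathbf Ef\le\|U\|_F$.

We also use the fact that a $d$-dimensional ball of radius $r$ has an $r'$-net of $O(1+r/r')^d$ points, taken from a cubic grid.

### 2.1 A lower bound on the integral

Let $L_S$ consist of the columns of $L$ indexed by $S$. Define
$$\Delta(L)=\max_{|S|\le p}\det(L_S^TL_S)^{1/2},$$
where the empty set gives 1. Expansion in principal minors shows that $\det(I+L^TL)\le(n+1)^p\Delta(L)^2$.

**Lemma 2.2** *For every $z>0$,*
$$Z\ \ge\ n^{-O(p)}\,\frac{e^{\,n-z^TAz}\,z_1\cdots z_n}{\Delta(L\,\mathrm{diag}\,z)} .$$

**Proof.** Rescale the coordinates so that $z=\mathbf 1$, and write $u=x-\mathbf 1$. Then
$$x^TAx\le\mathbf 1^TA\mathbf 1+2(A\mathbf 1)\cdot u+|Lu|^2 .$$
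With $b=\mathbf 1-2A\mathbf 1$, this gives
$$Z\ge e^{\,n-\mathbf 1^TA\mathbf 1}\;\mathbf E\,e^{\,b\cdot u-|Lu|^2}.$$

Choose a subspace of dimension $d\le p+1$ containing $b$ and the rows of $L$. The projection $y$ of $u$ onto it is isotropic and log-concave. In suitable orthonormal coordinates, $|Lu|^2=\sum\sigma_j^2y_j^2$.

The box $|y_j|\le\frac19\big(d(1+\sigma_j^2)\big)^{-1/2}$ lies in the ball of (F1). On the half of the box where $b\cdot u\ge0$, the integrand is at least $1/e$. So the expectation is at least $n^{-O(p)}\det(I+L^TL)^{-1/2}$. ∎

### 2.2 Heavy coordinates

The next lemma says that, outside a small set of coordinates, the effect of a move on $Lx$ can be nearly cancelled by a small correction. It is a version of the leverage reweighting of Cohen et al. [7].

**Lemma 2.3** *For $t\ge1$ one can compute a set $H_t$ of at most $2pt$ indices, a $p\times n$ matrix $\Xi_t$ and an $n\times p$ matrix $R_t$ such that*

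*(i) $\|\Xi_t\|\le1$ and $\|R_t\|\le1$;*

*(ii) the columns of $\Xi_t$ and the rows of $R_t$ have norm at most $t^{-1/2}$;*

*(iii) $|L(u-R_t\Xi_tu)|\le|\Xi_tu|$ for every $u$ vanishing on $H_t$.*

**Proof.** Let $l_i$ be the columns of $L$. For weights $\omega_i$, initially all 1, put
$$G=I+\sum_i\omega_il_il_i^T,\qquad \tau_i=\omega_i\,l_i^TG^{-1}l_i .$$
Note that $\sum\tau_i\le p$. While some $\tau_i$ exceeds $1/t$, halve $\omega_i$. This multiplies $\det G$ by $1-\tau_i/2$, so the process stops within $2t\log\det(I+LL^T)$ steps.

Let $H_t$ be the set of indices whose weight was changed. Halving $\omega_i$ decreases $\tau_i$ by a factor of at most 2, and it decreases no other $\tau_j$. So at the end $\tau_i>1/(2t)$ on $H_t$, which gives $|H_t|\le2pt$.

Let column $i$ of $\Xi_t$ be $G^{-1/2}l_i$ for $i\notin H_t$, and zero otherwise. Let row $j$ of $R_t$ be $\omega_j(G^{-1/2}l_j)^T$. Then (i) follows from $\sum\omega_il_il_i^T\preceq G$, and (ii) from $\tau_i\le1/t$.

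Finally, $LR_t=(G-I)G^{-1/2}$, and $Lu=G^{1/2}\Xi_tu$ when $u$ vanishes on $H_t$. Thus $L(u-R_t\Xi_tu)=G^{-1/2}\Xi_tu$, which gives (iii). ∎

### 2.3 Proof of Theorem 2.1

We use a large absolute constant $\beta$, and we choose $C_0$ after $\beta$. In particular, the factors $n^{O(p)}$ that occur in bounds on integrals will be at most $e^\rho$. We write $u_H$ for the vector that agrees with $u$ on $H$ and vanishes elsewhere.

**Step 1: normalization.** Let $m>0$ minimize the convex function $Q(x)-\sum\log x_i$. The minimum exists because $Q(x)\ge|x|^2$ on the orthant. It satisfies
$$m_i\,\partial_iQ(m)=1,\qquad |m|^2-\sum\log m_i\le Q(\mathbf 1).$$
So each $|\log m_i|$ is polynomially bounded in $n$ and the logarithm in the theorem.

Rescale the coordinates, and with them the columns of $L$ and $V$, so that $m=\mathbf 1$. This changes no probabilities, and we make no further use of $x^TAx\ge|x|^2$. Now
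$$Q(\mathbf 1+u)=Q(\mathbf 1)+\sum_iu_i+|Lu|^2.\tag{3}$$

Put $\Delta=\Delta(L)$, let $S_0$ attain it, and put $Z_0=e^{\,n-Q(\mathbf 1)}/\Delta$. By (2) and (3), every measurable $\mathcal B\subseteq \mathbf R^n_+$ satisfies
$$\int_{K\cap\mathcal B}F\ \le\ e^\rho Z_0\,\Delta\ \mathbf E\big[1_{\mathcal B}\,e^{-|L(x-\mathbf 1)|^2}\big].\tag{4}$$
For any fixed values of the coordinates outside $S_0$,
$$\int_{\mathbf R^{S_0}}e^{-|L(x-\mathbf 1)|^2/2}\,dx_{S_0}\le(2\pi)^{p/2}/\Delta.\tag{5}$$
Together these give $\int_KF\le e^{2\rho}Z_0$.

**Step 2: a cell that matters is stable.** Define the cost of a move $u$ by
$$\kappa(u)=|Lu|^2+\sum_i\min(u_i^2,|u_i|).$$
Suppose all $u_i\ge-3/4$, and apply Lemma 2.2 at $z=\mathbf 1+u$. We have
$$z^TAz=Q(z)-|Vz-g|^2,\qquad \Delta(L\,\mathrm{diag}\,z)\le2^p\Delta\prod_{u_i>1}z_i .$$
Also $s-\log(1+s)\le2s^2$ on $[-3/4,1]$. With (3), these give
$$\log(Z/Z_0)\ \ge\ -\rho+|V(\mathbf 1+u)-g|^2-2\kappa(u).\tag{6}$$
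Taking $u=0$ shows that $Z_0\le e^\rho Z$.

If $Z_0\le e^{-3\rho}Z$, then $\mu(K)\le e^{-\rho}$ and any output is correct. So in the analysis we may assume $Z_0>e^{-3\rho}Z$. The construction below does not need to know which case holds.

Under this assumption, (6) gives $|V(\mathbf 1+u)-g|^2\le4\rho+2\kappa(u)$. Comparing with $u=0$, we get
$$|Vu|^2\le16\rho+4\kappa(u)\qquad\text{whenever all }u_i\ge-3/4.\tag{7}$$

**Step 3: the light columns are nearly of low rank.** Apply Lemma 2.3 for $t=\beta\rho,\,2\beta\rho,\,4\beta\rho,\dots$, stopping at the first value that is at least $n$. The number of values is $J=O(\log n)$.

Let $v_i$ be the columns of $V$. For $i\notin H_t$, consider the move
$$u=\tfrac t2\,(e_i-R_t\Xi_te_i).$$
By Lemma 2.3(ii), the entries of $R_t\Xi_te_i$ have absolute value at most $1/t$. So $u\ge-1/2$, and
$$\kappa(u)\le \frac t4+\frac{t+1}2+\frac t4\le2t .$$
By (7), $|Vu|^2\le24t$. That is,
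$$|v_i-VR_t\Xi_te_i|^2\le96/t.\tag{8}$$

Let $W_1$ be the sum of the ranges of the $J$ matrices $VR_t$, so that $\dim W_1\le pJ$. Put $H=H_{\beta\rho}\cup S_0$, and let $\bar H$ be its complement. Let $U_1$ be the matrix whose column $i$ is zero for $i\in H$, and is the component of $v_i$ orthogonal to $W_1$ for $i\in\bar H$.

Assign each $i\in\bar H$ to the largest $t$ with $i\notin H_t$. At most $4pt$ indices are assigned to $t$, since either they all lie in $H_{2t}$ or $t\ge n$. So (8) gives $\|U_1\|_F^2\le384\,pJ$.

Let $W$ be spanned by $W_1$ and the leading $\lceil384\beta pJ\rceil$ left singular vectors of $U_1$ with nonzero singular value (all of them, if there are fewer). Then $\dim W=O(p\log n)$. Let $U$ be obtained by projecting the columns of $U_1$ onto $W^\perp$. For large $C_0$,
$$\|U\|^2\le\frac1\beta,\qquad\|U\|_F^2\le\frac\rho\beta,\qquad\max_i|Ue_i|^2\le\frac{96}{\beta\rho}.\tag{9}$$

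**Step 4: the exceptional set.** Write $\Xi,R$ for the matrices belonging to $t=\beta\rho$. Put $\zeta=\Xi(x-\mathbf 1)_{\bar H}$ and $c_2=1+8c_1$. Call $x$ *good* if
$$|U(x-\mathbf 1)|\le\frac{\sqrt\rho}5,\qquad|\zeta|\le c_2\sqrt\rho,\qquad\sum_{i\in H}x_i+|L(x-\mathbf 1)|^2\le2|H|+10\rho .$$

For large $\beta$, each of the first two conditions fails with probability at most $e^{-5\rho}$. This follows from (F2), using (9) for the first condition, and Lemma 2.3 with $\|\Xi\|_F^2\le p$ for the second. Neither condition involves $x_{S_0}$. So we may integrate over $x_{S_0}$ first, and by (5) the failure of either contributes at most $e^{-5\rho}(2\pi)^{p/2}/\Delta$ to the expectation in (4).

The failure of the third condition contributes at most
$$e^{-|H|-5\rho}\ \mathbf E\exp\Big(\tfrac12\sum_{i\in H}x_i-\tfrac12|L(x-\mathbf 1)|^2\Big)\ \le\ e^{-|H|-5\rho}\,2^{|H|}\,(2\pi)^{p/2}/\Delta ,$$
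again by (5). Hence the integral of $F$ over the points of $K$ that are not good is at most
$$3(2\pi)^{p/2}e^{-4\rho}Z_0\le e^{-\rho}Z .$$

**Step 5: the heavy coordinates.** Fix a good $x\in K$. Let $\mathcal P$ be the polytope of vectors $y\ge0$ supported on $H$ with
$$Ly=Lx_H,\qquad \sum_iy_i=\sum_{i\in H}x_i .$$
It contains $x_H$, and each of its vertices has at most $p+1$ nonzero entries. For $y\in\mathcal P$, consider the move
$$u^y=\tfrac12\,(y-\mathbf 1_H+R\zeta).$$
The entries of $R\zeta$ have absolute value at most $c_2/\sqrt\beta\le1/2$, so $u^y\ge-3/4$. Also
$$2Lu^y=L(x-\mathbf 1)-L\big((x-\mathbf 1)_{\bar H}-R\zeta\big),$$
and the last term has norm at most $|\zeta|$ by Lemma 2.3(iii).

Use the inequality $\min((a+b)^2,|a+b|)\le2|a|+4b^2$ in each coordinate, with $a$ the entry of $(y-\mathbf 1_H)/2$ and $b$ the entry of $R\zeta/2$. Since $x$ is good, this gives
$$\kappa(u^y)=O(|H|+\rho)=O(p\rho).$$
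Applying (7) to $u^y$ and to $u^{x_H}$, we obtain
$$|V(y-x_H)|^2=O(p\rho)\qquad\text{for all }y\in\mathcal P .$$

We now use Maurey's sampling argument [20]. Write $x_H$ as the mean of a random vertex of $\mathcal P$, and let $\bar y$ be the average of $k$ independent copies. The mean of $|V(\bar y-x_H)|^2$ is $O(p\rho/k)$. This is at most $\rho/25$ when $k$ is a suitable constant times $p$. So $Vx_H$ is within $\sqrt\rho/5$ of the span of some $k(p+1)$ columns of $V$.

**Step 6: the new cells.** We have
$$Vx=V\mathbf 1_{\bar H}+V(x-\mathbf 1)_{\bar H}+Vx_H .$$
For good $x$, the middle term is within $\sqrt\rho/5$ of $W$. So for good $x\in K$, the point $Vx$ is within $2\sqrt\rho/5$ of one of the affine spaces
$$E_S=V\mathbf 1_{\bar H}+W+\mathrm{span}\{v_i:i\in S\},\qquad|S|\le k(p+1).$$
It is also within $\sqrt\rho$ of $g$.

For every such $S$, take a $(\sqrt\rho/10)$-net of the part of $E_S$ within distance $2\sqrt\rho$ of $g$. Output $(V,g',\rho/2)$ for each net point $g'$. These cells contain every good point of $K$. There are $n^{O(p^2)}$ sets $S$, and each net has $2^{O(p^2+p\log n)}$ points. ∎

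## 3 The case of one negative or one positive eigenvalue

Here we prove Theorem 1.1(b), using Section 5. If $q=0$, the whole orthant is one cell, with $V=0$ and $g=0$.

### 3.1 One negative eigenvalue

**Proposition 3.1** *If $q=1$ and $T\ge1$, one can compute $O(\sqrt T\log\Lambda)$ cells of defect 1 that cover $\{x\ge0:x^TAx\le T\}$.*

**Proof.** The spectral decomposition gives $A=L^TL-vv^T$ with $\|L\|^2\le\Lambda$. For $x\ge0$,
$$(v\cdot x)^2\le|Lx|^2-|x|^2\le(1-1/\Lambda)|Lx|^2 .$$
By the minimax theorem there are vectors $a_0,a_1$ of squared norm at most $1-1/\Lambda$ such that
$$a_0\cdot Lx\le v\cdot x\le a_1\cdot Lx\qquad\text{for all }x\ge0 .$$
They can be found by convex programming. Put $e=a_1-a_0$, $a_s=a_0+se$ and $h(s)=1-|a_s|^2$. For $s\in[0,1]$, define the linear form
$$V_sx=\frac{v\cdot x-a_s\cdot Lx}{\sqrt{h(s)}} .$$
By Cauchy–Schwarz, $(v\cdot x)^2\le|Lx|^2+(V_sx)^2$. So $A+V_s^TV_s$ is positive semidefinite and $(V_s,0,1)$ is a cell.

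Fix $x\ge0$ with $x^TAx\le T$. There is an $s\in[0,1]$ with $V_sx=0$. If $e=0$, one cell suffices, so assume $e\ne0$. With $y=Lx$ we have $x^TAx=y^T(I-a_sa_s^T)y$. Hence
$$(e\cdot y)^2\le T\,e^T(I-a_sa_s^T)^{-1}e=T\Big(|e|^2+\frac{h'(s)^2}{4h(s)}\Big).$$

Let $\sigma$ be the distance from $s$ to the nearer root of the quadratic $h$. Then $|e|^2\le h(s)/\sigma^2$ and $|h'(s)|\le h(s)/\sigma$. If $|s'-s|\le\sigma/(3\sqrt T)$, then $h(s')\ge\frac49h(s)$, and so
$$(V_{s'}x)^2=\frac{(s-s')^2(e\cdot y)^2}{h(s')}\le\frac5{16}.$$

We have $h\ge1/\Lambda$ on $[0,1]$, and $|h'|\le4$ between the roots. Thus $\sigma\ge\min(s,1-s)+1/(4\Lambda)$. So $O(\sqrt T\log\Lambda)$ values of $s'$, spaced geometrically toward 0 and 1, suffice. ∎

Taking $T=T_0$ and applying Lemma 5.1 settles the case $q=1$.

### 3.2 One positive eigenvalue

If $p=1$, no $2\times2$ principal submatrix is positive definite. So $A_{ij}^2\ge A_{ii}A_{jj}$, and strict copositivity forces $A_{ij}>0$. The substitution $x_i=e^{y_i}$ turns $F(x)\,dx$ into $e^{-\Psi(y)}dy$, where
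$$\Psi(y)=\sum_{i,j}A_{ij}e^{y_i+y_j}-\sum_iy_i$$
is convex.

Integrating over a cube of side $(n\Lambda)^{-1/2}$ gives $Z\ge e^{-1}(n\Lambda)^{-n/2}$. The integral of $F$ over $\{x_i\le\eta\}$ is at most $\eta$. Take $\eta=\varepsilon(n\Lambda)^{-n/2}/(30n)$. With (1), restricting to $x\in[\eta,\sqrt{T_0}]^n$ loses measure at most $\varepsilon/5$. Fact (F3) of Section 5 now applies to $\Psi$.

## 4 The case of few positive eigenvalues

Theorem 2.1 needs an initial cover. The spectral decomposition of $A$ would give cells of defect about $n\Lambda$, and so about $\log (n\Lambda)$ rounds of refinement. We avoid this by using several decompositions of $A$.

### 4.1 Choosing the decomposition

A *splitting* is an expression $A=P-B$ with $P,B$ positive semidefinite and $\mathrm{rank}\,P\le p$. Fix an integer $k\ge0$. Call a diagonal matrix *dyadic* if its diagonal entries are powers of 2 between $2^{-k}$ and $2^k$. The proof of the next lemma uses pivots on one or two coordinates, as in [4].

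**Lemma 4.1** *Let $A$ be any symmetric matrix with at most $p$ positive eigenvalues. One can list $(n(k+2))^{O(p)}$ splittings with the following property. For every dyadic $X$ with $XAX\succeq-I$, one of them satisfies*
$$\|XBX\|\le32n\,(27n)^p .$$

**Proof.** We use induction on $p$. The list has two parts.

First, let $D$ be diagonal with $D_{ii}^2=\max(|A_{ii}|,4^{-k})$. Write $D^{-1}AD^{-1}=S_+-S_-$ as the difference of its positive and negative parts. List $P=DS_+D$, $B=DS_-D$.

Second, consider each $z$ of the form $e_i$ or $e_i\pm2^le_j$, with $l$ an integer and $|l|\le2k+2$, for which $z^TAz>0$. (There is none if $p=0$.) The matrix
$$A'=A-\frac{Az\,z^TA}{z^TAz}$$
has at most $p-1$ positive eigenvalues. Take the list for $A'/(27n)$, multiply each splitting by $27n$, and add the rank-one term $A-A'$ to $P$.

Now let $X$ be given, and put $Y=XAX$ and $Y'=XA'X$. By induction, it suffices to show that the first splitting works or that $Y'\succeq-27nI$ for some $z$. Since $Y+I\succeq0$, we have $Y_{ij}^2\le(Y_{ii}+1)(Y_{jj}+1)$.

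*Case 1: the largest diagonal entry $Y_{ii}$ exceeds 1.* Then $|Y_{ij}|\le2Y_{ii}$ for all $j$. Take $z=e_i$. We have $u^TY'u=\tilde u^TY\tilde u$, where $\tilde u=u-e_i(Yu)_i/Y_{ii}$. Since $|\tilde u|\le3\sqrt n\,|u|$, it follows that $Y'\succeq-9nI$.

*Case 2: all $Y_{ii}\le1$.* Then all $|Y_{ij}|\le2$. Double diagonal entries of $X$, one at a time, for as long as $X$ stays dyadic and all $|Y_{ij}|$ stay at most 2. This cannot decrease $\|XBX\|$, so we may work with the final $X$. For it, $\|Y\|\le2n$.

Suppose every $i$ has $X_{ii}=2^k$ or $|Y_{ii}|\ge1/8$. Then $1/8\le(X_{ii}D_{ii})^2\le2$ for all $i$. So $\|S_-\|\le16n$, and the first splitting has $\|XBX\|\le32n$.

Otherwise some $i$ has $X_{ii}<2^k$ and $|Y_{ii}|<1/8$. Since $X_{ii}$ could not be doubled, some $j\ne i$ has $|Y_{ij}|>1$. With the right sign, $\tilde z=e_i\pm e_j/4$ satisfies
$$\tilde z^TY\tilde z\ge1/4,\qquad |Y\tilde z|^2\le25n/4 .$$
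The vector $X\tilde z$ is a multiple of one of the listed vectors $z$. For that $z$, we get $\|Y'\|\le2n+25n=27n$. ∎

### 4.2 The first cover

**Proposition 4.2** *For $T\ge1$, one can compute $n^{O(p^2)}(\log\Lambda)^{O(p)}$ cells of defect $4T$ that cover $\{x\ge0:x^TAx\le T\}$. Each comes from a decomposition $A=L^TL-V^TV$ in which $L$ has $p$ rows. The norms of $L$, $V$ and $g$ are at most $n^{O(p)}(\Lambda T)^{O(1)}$.*

**Proof.** Apply Lemma 4.1 with $k=\lceil\log_2(4n\Lambda)\rceil$. Discard the splittings with $\|B\|>4^k\cdot32n(27n)^p$, since they cannot satisfy its conclusion. Write the others as $L^TL-V^TV$.

Let $x\ge0$ satisfy $x^TAx\le T$, and put
$$x'=\frac x{\sqrt T}+\frac{\mathbf 1}{n\Lambda}.$$
Then $x'^TAx'\le4$, and the entries of $x'$ lie in $[1/(n\Lambda),2]$. Let $X$ be dyadic with $x_i'/4<X_{ii}\le x_i'/2$.

For a unit vector $u$, both $x'\pm2Xu$ lie in the orthant. Adding the values of the form at these two points gives $u^TXAXu\ge-1$. Also $|X^{-1}x|^2\le16nT$. So by Lemma 4.1, one of the splittings has $|Vx|^2\le n^{O(p)}T$.

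For that splitting, write $x$ as the mean of a random vertex $y$ of the polytope
$$\Big\{y\ge0:\ Ly=Lx,\ \sum y_i=\sum x_i\Big\}.$$
Averaging over $y$, and using $y^TAy\ge0$,
$$\mathbf E_y|V(y-x)|^2=\mathbf E_y|Vy|^2-|Vx|^2=x^TAx-\mathbf E_y\,y^TAy\le T .$$
Thus $Vx$ is within $\sqrt T$ of a point of norm at most $n^{O(p)}\sqrt T$ in the span of at most $p+1$ columns of $V$.

For each splitting and each such span, take a $\sqrt T$-net of the ball of that radius. Use the net points as the centres $g$. ∎

### 4.3 The algorithm

Let $C_1$ be a large constant, and put
$$\rho=C_1\big(p^2\log^2n+p\log\log\Lambda\big)+\log(1/\varepsilon),\qquad r=\lceil\log_2n\rceil+2 .$$

**Algorithm**

- Compute the cover of Proposition 4.2 with $T=2^{r-2}\rho$. Its cells have defect $2^r\rho$.
- Repeat $r$ times: replace every cell by the cells given by Theorem 2.1.
- Apply Lemma 5.1 to the resulting cells, which have defect $\rho$.

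**Proof of Theorem 1.1(a).** The total number of cells produced is
$$M=n^{O(p^2\log n)}(\log\Lambda)^{O(p)},$$
with constants independent of $C_1$. Since $T\ge n\rho$, the first cover misses measure at most $2e^{-\rho}$, by (1). Each use of Theorem 2.1 loses at most $e^{-\rho}$ more. For large $C_1$, the total loss is at most $(M+2)e^{-\rho}\le\varepsilon/10$.

The norms of all $L,V,g$ have logarithms $O(p\log n+\log\Lambda+\log\rho)$. So the running time is polynomial in $M$, $e^\rho$, $n$, $\log\Lambda$ and $1/\varepsilon$, which gives the stated bound. ∎

## 5 From Covers to Sampling and Integration

We use the standard algorithms for log-concave functions in the following form.

**(F3)** [1], [16] Let $\Psi$ be a convex function on a box in $\mathbf R^n$ that can be evaluated in polynomial time. Suppose the side lengths, their reciprocals and the Lipschitz constant of $\Psi$ are at most $2^b$. In time polynomial in $n$, $b$ and $1/\delta$, one can sample according to $e^{-\Psi}$ within total variation distance $\delta$. In the same time one can estimate its integral within relative error $\delta$, with probability at least $1-\delta$.

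The cells are combined by the method of Karp and Luby [13].

**Lemma 5.1** *Suppose that $M$ cells $K_j=(V_j,g_j,\rho)$, with $\|V_j\|,|g_j|\le2^b$, cover all but $\mu$-measure $\varepsilon/10$ of the orthant. Then the orthant problem can be solved in time polynomial in $M$, $e^\rho$, $n$, $b$, $\log\Lambda$ and $1/\varepsilon$.*

**Proof.** Let $\Omega$ be the part of the box $[0,\sqrt{T_0}]^n$ covered by the cells. By (1), $\mu(\Omega)\ge1-\varepsilon/5$. Let $Z_j$ be the integral of $e^{-Q_j}$ over the box. By (2), $Z_j\le Z$.

In one trial, pick $j$ with probability proportional to $Z_j$, and sample $x$ from the box according to $e^{-Q_j}$. If $K_j$ is the first cell containing $x$, accept with probability $e^{|V_jx-g_j|^2-\rho}$. Otherwise reject.

An accepted point has law $\mu$ conditioned on $\Omega$. The acceptance probability is
$$\alpha=\frac{e^{-\rho}\mu(\Omega)Z}{\sum_jZ_j}\ge\frac{e^{-\rho}}{2M}.$$
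So $O(Me^\rho/\varepsilon^2)$ trials give a sample. They also give an estimate of $\alpha$, and hence of $\mu(\Omega)Z$, within relative error $\varepsilon/10$.

Implement the trials by (F3), with $\delta$ a small constant times $\varepsilon e^{-\rho}/M$. This changes the law of a trial by at most a small constant times $\varepsilon\alpha$, which is within the allowed error. ∎

## 6 Hardness

**Lemma 6.1** *Let $\Pi=\{w\in\mathbf R^d_+:Gw=c\}$ be nonempty and bounded, with $G$ and $c$ integral. Let $f(w,t)$ be an integer quadratic form such that $f_0=\min_\Pi f(w,1)$ is either 0 or at least 1.*

*In polynomial time one can construct a strictly copositive integer matrix for which a factor 2 approximation of $Z$ tells the two cases apart. Up to a positive multiple, its form is*
$$f(w,t)+\delta t^2+\gamma\,|Gw-tc|^2,\qquad t=s_1+\dots+s_{d+2},$$
*in the variables $x=(w,s)$, for some $\delta,\gamma>0$.*

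**Proof.** Write $\mathrm{poly}$ for a polynomial in the length of $G,c,f$, and put $r=|Gw-tc|$. By Hoffman's error bound [10], for $x\ge0$ the distance from $w$ to $t\Pi$ is at most $2^{\mathrm{poly}}r$. So there is an integer $\Gamma=2^{\mathrm{poly}}$ such that, for all $x\ge0$,
$$|x|\le\Gamma(t+r),\qquad f(w,t)\ge f_0t^2-\Gamma(tr+r^2).$$

Take $\delta\le1$ and $\gamma=3\Gamma^2/\delta$. Since $\Gamma tr\le\delta t^2/2+\Gamma^2r^2/(2\delta)$, the form is at least
$$(f_0+\delta/2)\,t^2+r^2$$
on the orthant. It is therefore strictly copositive. If $f_0\ge1$, it is at least $|x|^2/(2\Gamma^2)$, and so $Z\le(2\Gamma)^{2d+2}$.

If $f_0=0$, let $w^*$ attain it. For a suitable $\Gamma'=2^{\mathrm{poly}}$ independent of $\delta$, the form is at most 3 on the set
$$s\ge0,\qquad t\le\delta^{-1/2},\qquad w-tw^*\in[0,\sqrt\delta/\Gamma']^d .$$
This set has volume $\delta^{-1}/\big((d+2)!\,\Gamma'^{\,d}\big)$. So a large enough integer $1/\delta=2^{\mathrm{poly}}$ separates the cases by a factor greater than 4. Clearing denominators multiplies $Z$ by a known number. ∎

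**Proof of Theorem 1.2(a).** We follow the encoding of [18]. Take a 3-SAT formula in variables $z_1,\dots,z_m$. Define $\Pi$ by the following constraints, put in standard form with slack variables:

- $0\le z_i\le1$, and the literals of each clause sum to at least 1;
- $y_{ii}=z_i$;
- $\max(0,z_i+z_j-1)\le y_{ij}\le\min(z_i,z_j)$ for $i\ne j$.

The polytope is nonempty, since we may take all $z_i$ and $y_{ij}$ equal to $1/2$. Let $D=2^{\mathrm{poly}}$ bound the denominators of its vertices, and put $b=4m^2D^2$. Define
$$f=t\sum_{i,j}b^{i+j}y_{ij}-\Big(\sum_ib^iz_i\Big)^2 .$$
This form has at most two negative eigenvalues, and so does the matrix of Lemma 6.1.

At $t=1$, $f$ is concave and equals $\sum b^{i+j}(y_{ij}-z_iz_j)$. A term vanishes if $z_i$ or $z_j$ is an integer. So $f=0$ whenever $z$ is integral. At a vertex whose last fractional variable is $z_k$,
$$f\ge b^{2k}/D^2-m^2b^{2k-1}\ge1 .$$
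Thus $f_0=0$ if the formula is satisfiable, and $f_0\ge1$ otherwise. ∎

**Proof of Theorem 1.2(b).** Take a graph on $\nu$ vertices divided into $k$ nonempty classes. Under the randomized ETH, one cannot decide in time $\phi(k)\nu^{o(k)}$ whether it has a clique meeting every class. This follows from the reduction in [6].

Let $\Pi$ be defined by the $k$ equations saying that the variables $w_u$ sum to 1 on each class. Put
$$f=\sum w_uw_v+\nu\,(kt^2-|w|^2),$$
where the sum is over nonadjacent pairs from different classes. The part of $f$ involving $w$ is negative semidefinite. So $f(w,1)$ is minimized at a vertex of $\Pi$, where it counts the non-edges among the $k$ chosen vertices. The matrix of Lemma 6.1 has length $\nu^{O(1)}$ and at most $k+1$ positive eigenvalues. ∎

**Proof of Corollary 1.3.** The first assertion follows from Theorem 1.1. For the second, suppose time $2^{(\log N)^c}$ suffices, with $c\ge1$. Multiply the matrix from Theorem 1.2(a) by a power of 2, so that $\log N=\Theta(m^{1/(2c)})$. Its order is $m^{O(1)}$, which is below $p(N)$ for large $m$. We would then decide 3-SAT in time $2^{O(\sqrt m)}$. ∎

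## 7 Open Problems

The first problem is whether the orthant problem can be solved in polynomial time for every fixed $p$. We have not proved this even for $p=2$. The factor $\log n$ in our exponent counts the rounds of refinement. It could perhaps be removed by showing that only polynomially many essentially different cells carry appreciable mass in each round.

There is also a gap between the factor $p^2$ in Theorem 1.1(a) and the lower bound of Theorem 1.2(b), which is linear in $p$. The square enters in Step 5 of Section 2.3 and in Proposition 4.2.

Finally, our algorithm locates the mass by enumeration. It would be interesting to find a Markov chain, in the spirit of [12], that finds it with the same guarantee.
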